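# A Lower Bound for the Iterated Fixpoint Semantics of MKNF Hybrid Knowledge Bases with One Counter and One Nominal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alberti, Zese, Riguzzi and Lamma give an iterated fixpoint semantics to MKNF hybrid knowledge bases with function symbols, motivated by rules that count with a successor function. We study the fragment with one unary function symbol and at most one variable per rule. With an $\mathcal{ALC}$ ontology, its semantics is computable and the iteration closes before $\omega^2$. We prove that a single nominal makes the fragment as hard as the whole language. Over the fixed ontology $\{\exists r.V\sqsubseteq V\sqcup\{o\},\ B\sqcap C\sqsubseteq\bot\}$, it simulates every normal logic program stage by stage. It therefore contains a DL-safe, MKNF-coherent knowledge base whose true atoms form a $\Pi^1_1$-complete set and whose iteration takes $\omega_1^{CK}$ steps. It also contains a negation-free one whose true atoms form a $\Sigma^0_1$-complete set. These bounds are the largest possible. The proof relies on the fact that, as in the original semantics, entailment is first-order, so distinct terms may denote the same element.

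## 1 Introduction

Hybrid knowledge bases (HKBs) [12] use the logic of Minimal Knowledge and Negation as Failure (MKNF) to join a Description Logic (DL) ontology with a logic program. Their well-founded semantics was developed for function-free rules [9, 10]. Alberti et al. [1] allow function symbols, define an iterated fixpoint semantics, and prove that it agrees with the earlier one on function-free HKBs. They announce a query answering system as future work.

Unrestricted function symbols make the well-founded semantics $\Pi^1_1$-complete even without an ontology [14]. The example that motivates [1], however, only counts the spillovers of a virus, using the terms $0,s(0),s(s(0)),\dots$. Rules with a single counter are a classical decidable case [6], to which the lower bound of [14] does not apply. One may therefore hope that, for such rules and a decidable DL, the semantics of [1] can be turned into an algorithm.

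In this paper, we show that this fails for the ontology

$$\mathcal O_*=\{\ \exists r.V\sqsubseteq V\sqcup\{o\},\quad B\sqcap C\sqsubseteq\bot\ \},$$

which consists of an inheritance axiom with one named exception and a disjointness axiom. Over $\mathcal O_*$, DL-safe one-variable rules with one successor symbol reach the maximal complexity, $\Pi^1_1$, and the maximal iteration length, $\omega_1^{CK}$, of the full language. One negative literal suffices, and query answering is undecidable with none.

The cause is the interaction of equality with the function symbol. A model may identify $o$ with a number $y$, and it then identifies $s^n(o)$ with $y+n$ for every $n$. Reasoning by cases on $y$ compares facts that lie arbitrarily far apart.

We also show that the ingredients are needed. The semantics of such rules is ultimately periodic in each of the following cases:

- the ontology is in $\mathcal{ALC}$, which has no nominals;
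- it is in $\mathcal{ALCO}$, but ground terms are read as unrelated names;
- it is in the disjunction-free logic $\mathcal{ELO}_\bot$, and the HKB satisfies a consistency condition.

The closest earlier result that we know is by Bourgaux, Gnatenko and Thomazo [4], who use unary conjunctive grammars to prove that a temporal extension of $\mathcal{EL}$ is undecidable. There, time is a second dimension beside the domain, and the grammar is written into a temporal ontology. Our ontology is fixed and atemporal.

Our proof passes through inclusions between sets of numbers. The idea of generating powers by a simultaneous recursion on leading digits is due to Jeż [7]. Jeż and Okhotin [8] obtained all recursively enumerable (r.e.) sets as least solutions of equations over sets of integers with union, intersection and addition. Since our construction does not supply addition as a primitive, we prove the universality result that we need from scratch.

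Section 2 recalls the background. Section 3 defines one-counter HKBs and gives the construction. Section 4 proves the lower bounds and the periodicity results, and Section 5 concludes.

## 2 Background

In this section, we fix notation and state the known results that we use.

### 2.1 Description Logics

We assume familiarity with $\mathcal{ALC}$ [3]. An ontology is a finite set of concept inclusions and assertions, which may include $c=d$ and $c\ne d$ for individual names. We identify it with its first-order translation.

The logic $\mathcal{ALCO}$ adds *nominals*, that is, concepts $\{c\}$ translated as $x=c$. Its satisfiability problem is decidable. The logic $\mathcal{ELO}_\bot$ is the fragment whose concepts are built from concept names, nominals, $\top$ and $\bot$ by $\sqcap$ and $\exists$.

### 2.2 Iterated fixpoint semantics

An HKB $\mathcal K=\langle\mathcal O,\mathcal P\rangle$ consists of an ontology and a finite set of normal rules. Rules may contain function symbols, but not equality. The HKB is *DL-safe* if every variable of a rule occurs in a positive body atom whose predicate is absent from $\mathcal O$.

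Rules are grounded over the terms built from the constants and function symbols of $\mathcal K$. The atoms of the grounding form the set $\mathsf{KA}$ of *known atoms*. As in [1], $\models$ is first-order entailment with equality. We put

$$\mathrm{Cn}(S)=\{a\in\mathsf{KA}\mid \mathcal O\cup S\models a\}.$$

**Definition 1** ([1]). Let $T,F,Z\subseteq\mathsf{KA}$.

- $\mathit{OpTrue}_{T,F}(Z)$ consists of $\mathrm{Cn}(T\cup Z)$ and the heads of the ground rules with all positive body atoms in $T\cup Z$ and all negated atoms in $F$.
- $\mathit{OpFalse}_{T,F}(Z)$ consists of the known atoms $a\notin\mathrm{Cn}(\mathsf{KA}\setminus(F\cup Z))$ such that either $\mathcal O\cup T\models\neg a$, or every ground rule for $a$ has a positive body atom in $F\cup Z$ or a negated atom in $T$.

The *iterated fixpoint* of $\mathcal K$ is the least fixpoint of the monotone operator

$$\mathit{IFP}\langle T,F\rangle=\langle\mathrm{lfp}(\mathit{OpTrue}_{T,F}),\ \mathrm{gfp}(\mathit{OpFalse}_{T,F})\rangle .$$

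Its components are the *true* and the *false* atoms.

The stages $\langle T_\alpha,F_\alpha\rangle$ are obtained by iterating $\mathit{IFP}$ from $\langle\emptyset,\emptyset\rangle$, with unions at limits. The *closure ordinal* is the least $\alpha$ at which the fixpoint is reached.

Let $\Gamma(S)$ be the least set of known atoms closed under $\mathrm{Cn}$ and under the ground rules that have no negated atom in $S$, with their negative literals deleted. The operator $\Gamma$ is antimonotone. We call $\mathcal K$ *conflict-free* if $\mathcal O\cup\Gamma(\emptyset)$ is satisfiable. Every normal program, taken with the empty ontology, is conflict-free.

For conflict-free HKBs, the agreement theorem of [1] extends to all ordinals.

**Proposition 1.** *Let $\mathcal K$ be conflict-free and let $N_\alpha=\mathsf{KA}\setminus F_\alpha$. Then $T_{\alpha+1}=\Gamma(N_\alpha)$, $N_{\alpha+1}=\Gamma(T_\alpha)$ and $T_\alpha\subseteq N_\alpha$ for every $\alpha$.*

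*Proof.* Consider the sequence that these equations generate from $(\emptyset,\mathsf{KA})$, with unions and intersections at limits. By antimonotonicity, its first component increases, its second decreases, and the first stays inside the second. Suppose that it agrees with $(T_\alpha,N_\alpha)=(T,N)$ at stage $\alpha$. Then $T\subseteq\Gamma(N)$ and $\Gamma(T)\subseteq N$.

The least fixpoint of $\mathit{OpTrue}$ is the least superset of $T$ with the closure properties that define $\Gamma(N)$. It thus equals $\Gamma(N)$.

The complement of the greatest fixpoint of $\mathit{OpFalse}$ is the least fixpoint of the dual operator. This operator maps $Z$ to $\mathrm{Cn}(Z\cap N)$ together with the atoms $a$ such that $\mathcal O\cup T\not\models\neg a$ and some rule for $a$ has its positive body in $Z\cap N$ and no negated atom in $T$. For $Z\subseteq\Gamma(T)$, the intersection with $N$ has no effect. Neither has the test on $\neg a$, because $T\cup\{a\}\subseteq\Gamma(\emptyset)$ for every such head. The least fixpoint is therefore $\Gamma(T)$. ∎

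Alberti et al. assume that their HKBs are *MKNF-coherent* [10], meaning that the fixpoint determines a three-valued MKNF model. Appendix A verifies this for the HKBs in our lower bounds.

### 2.3 Computability and automata

An *enumeration operator* is a map on subsets of $\mathbb N$ of the form

$$\Phi(I)=\{n\mid (n,D)\in W\text{ for some finite }D\subseteq I\},$$

where $W$ is r.e. We write $\omega_1^{CK}$ for the least noncomputable ordinal. We use three known facts.

- **(F1)** Some finite normal program has a well-founded model whose true atoms form a $\Pi^1_1$-complete set [14]. The well-founded model of a normal program is the limit of the sequence in Proposition 1 [16].
- **(F2)** An arithmetical monotone operator has a $\Pi^1_1$ least fixpoint and closes by stage $\omega_1^{CK}$. Its stages below $\omega_1^{CK}$ are hyperarithmetical [15].
- **(F3)** Formulas of monadic second-order logic (MSO) over $\mathbb N$ with successor translate effectively into Büchi automata [5]. In particular, MSO-definable subsets of $\mathbb N$ are effectively ultimately periodic.

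By compactness and completeness, $\mathrm{lfp}(\mathit{OpTrue}_{T,F})$ is r.e. in $\langle T,F\rangle$, and the complement of $\mathrm{gfp}(\mathit{OpFalse}_{T,F})$ is r.e. in the Turing jump of $\langle T,F\rangle$. So $\mathit{IFP}$ is arithmetical. By (F2), **the true atoms of any HKB form a $\Pi^1_1$ set, and its closure ordinal is at most $\omega_1^{CK}$.** If the rules have no negation, the set of true atoms is $T_1$, which is r.e.

## 3 One-counter HKBs

In this section, we define the fragment (Section 3.1), show that certain systems of inclusions compute all enumeration operators (Section 3.2), and translate these systems into rules over $\mathcal O_*$ (Section 3.3).

### 3.1 Language

**Definition 2.** A *one-counter HKB* is a DL-safe HKB whose only function symbol, apart from constants, is the unary symbol $s$, and whose rules have at most one variable each.

We write $t+n$ for $s^n(t)$, and $n$ for the numeral $s^n(0)$.

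**Example 1 (Spillover).** For a fixed virus $t$, the counting rules of [1] have the form

$$\mathit{count}(t,0)\leftarrow\mathit{virus}(t).\qquad \mathit{count}(t,X+1)\leftarrow\mathit{virus}(t),\mathit{mutated}(t),\mathit{count}(t,X).$$

With an ontology that describes $\mathit{mutated}$, they form a one-counter HKB.

**Example 2 (An unknown count).** In $\mathcal O_*$, think of $o$ as a count whose value is unknown. The concept $V$ spreads backwards along an $r$-path, and can be stopped only at $o$. Suppose that the path passes through $4$. The facts $B(7)$ and $C(o+3)$ exclude the case $o=4$. The fact $V(o+3)$ leaves this case open, but guarantees $V(7)$ if it occurs. The construction below uses both effects.

### 3.2 Systems of inclusions

For $A,D,E\subseteq\mathbb N$, let $A+1=\{n+1\mid n\in A\}$ and

$$A-D=\{y\in\mathbb N\mid y+n\in A\text{ for some }n\in D\},$$

$$\mathrm{since}(A,E,D)=\{x\mid \exists z\in A\ (z\le x\ \wedge\ \forall y\in[z,x]\ (y\in E\ \vee\ x-y\in D))\}.$$

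These operations are monotone in all arguments. We will use the following special case:

> $(\ast)$ $\ x\in\mathrm{since}(A,\mathbb N\setminus A,D)$ iff $A$ has an element $z\le x$, and $x-z\in D$ for the greatest such $z$.

**Definition 3.** A *system* is a finite set of inclusions between unknowns $Z_1,\dots,Z_k\subseteq\mathbb N$, of the forms

$$Z_e\supseteq\{0\},\qquad Z_e\supseteq Z_a+1,\qquad Z_e\supseteq Z_a\cap Z_b,\qquad Z_e\supseteq\mathrm{since}(Z_a,\,Z_b-Z_c,\,Z_d).$$

It *computes* $\Phi$ if, for every $I$, its least solution with $Z_1\supseteq I$ has $Z_2=\Phi(I)$. A set is *definable* if some system computes the constant operator with that value.

Finite sets, $\mathbb N$, and all ultimately periodic sets are definable. Unions are expressed by several inclusions with the same left side. Moreover, $E-\{0\}=E=\mathrm{since}(\mathbb N,E,\emptyset)$. With auxiliary unknowns, we may therefore use any right side built by $\cup$, $\cap$, $+1$, $-$ and $\mathrm{since}$.

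If $\Phi$ is already computed by a system, we may also use $Z_e\supseteq\Phi(Z_a)$. It abbreviates a fresh copy of that system, with unknowns $Z'_i$, together with $Z'_1\supseteq Z_a$ and $Z_e\supseteq Z'_2$.

We first define the powers of two and their complement. *Block $m$* is the interval $[2^m,2^{m+1})$. A number $x$ in block $m$ has the *colour* $\chi(x)=(m\bmod 3,\kappa)$, where $\kappa$ is $\mathsf{first}$ if $x=2^m$, $\mathsf{mid}$ if $x=3\cdot2^{m-1}$, and $\mathsf{other}$ otherwise. The number $0$ has a colour of its own. In this subsection, the index $i$ is taken modulo $3$.

**Proposition 2.** *Every colour class is definable.*

*Proof.* For a colour $\delta$, put

$$\mathrm{next}(i,\delta)=\begin{cases}(i,\mathsf{mid})&\text{if }\delta=(i,\mathsf{first}),\\ (i+1,\mathsf{first})&\text{if }\delta=(i,\mathsf{mid}),\\ (i,\mathsf{other})&\text{otherwise.}\end{cases}$$

Let $x$ lie in block $m\ge1$, with $m\equiv i$, and let $x'=x+1-2^{m-1}$. Then $x'\le x$ and $2^{m-1}<x'\le3\cdot2^{m-1}$. Hence $\chi(x')=(i,\mathsf{first})$ iff $x+1=3\cdot2^{m-1}$, and $\chi(x')=(i,\mathsf{mid})$ iff $x+1=2^{m+1}$. This shows that $\chi(x+1)=\mathrm{next}(i,\chi(x'))$.

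Take one unknown $Y_\gamma$ for each colour $\gamma$, and require $x\in Y_{\chi(x)}$ for $x=0,1,2$. For all $i,\kappa,\delta$, with $\beta=(i-1,\mathsf{first})$, add

$$Y_{\mathrm{next}(i,\delta)}\supseteq\Big(Y_{(i,\kappa)}\cap\mathrm{since}\big(Y_\beta,\ \textstyle\bigcup_{\gamma\ne\beta}Y_\gamma,\ Y_\delta-\{1\}\big)\Big)+1.$$

For $x$ as above, the greatest number $\le x$ of colour $\beta$ is $2^{m-1}$. For $x=1$, there is no such number. By $(\ast)$ and the recurrence, the colour classes form a solution.

Conversely, every solution has $x\in Y_{\chi(x)}$ for all $x$, by strong induction. In the step from $x\ge2$ to $x+1$, take $\delta=\chi(x')$ and the witness $z=2^{m-1}$. This uses only the colours of numbers $\le x$. ∎

All unions of colour classes are now definable. They include the set $\mathrm{Pow}$ of powers of two, the union $L_i$ of the blocks $m\equiv i$, the set $P_i=\mathrm{Pow}\cap L_i$, and $\mathbb N\setminus P_i$.

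Call a relation $R\subseteq\mathbb N^2$ a *move* if some system computes its preimage operator

$$R^{-1}(Z)=\{x\mid (x,x')\in R\text{ for some }x'\in Z\}.$$

Moves are closed under union and under composition $R;R'$ (first $R$, then $R'$). They are also closed under reflexive transitive closure $R^*$, by the inclusion $Y\supseteq Z\cup R^{-1}(Y)$.

Adding one and subtracting one are moves. So is the test $E?$, the identity relation on a definable set $E$. Hence every finite relation is a move.

**Proposition 3.** *For every $q\ge1$, the relation $\exp_q=\{(qm,2^m)\mid m\in\mathbb N\}$ and its converse $\log_q$ are moves. So are multiplication by $q$ and exact division by $q$.*

*Proof.* Write $[m;j]$ for $2^m+j$, using this notation only when $0\le j<2^m$. We first obtain five moves.

1. The relation $\mathit{up}$, from $[m;j]$ to $[m;j+1]$, is $\bigcup_i(L_i?;+1;L_i?)$. Its converse $\mathit{down}$ is obtained in the same way.

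2. The relation $\mathit{drop}$ leads from $[m;j]$ to $j$. By $(\ast)$, its preimage operator is
$$\textstyle\bigcup_i\big(L_i\cap\mathrm{since}(P_i,\mathbb N\setminus P_i,Z)\big).$$

3. The relation $\mathit{half}$ leads from $[m+1;j]$ to $[m;j]$, provided that $j<2^m$. Its preimage operator is
$$\textstyle\bigcup_i\big(L_{i+1}\cap\mathrm{since}(P_i,\mathbb N\setminus P_i,Z\cap L_i)\big).$$
Indeed, $[m+1;j]-2^m$ lies in block $m$ if $j<2^m$, and in block $m+1$ otherwise.

4. The relation $\mathit{load}$ is the converse of $\mathit{drop}$. Consider the move with preimage operator
$$\textstyle\bigcup_i\big(L_i\cap((Z\cap L_{i+2})-P_{i+2})\big).$$
It leads from $j$ in block $h$ to $j+2^m$, where $m\equiv h+2$, provided that the sum lies in $L_{h+2}$. If $m\le h$, the sum lies in block $h$ or $h+1$ and is rejected. If $m>h$, it is $[m;j]$ and is accepted. Following this move by $\mathit{half}^*$ gives $\mathit{load}$ on all $j\ge1$. For $j=0$, use $\{0\}?;(+1)^*;\mathrm{Pow}?$.

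Choose $m_0$ such that $qm<2^m$ for all $m\ge m_0$. The set $D=\{[m;qm]\mid m\ge m_0\}$ is the preimage of $\{[m_0;qm_0]\}$ under $(\mathit{down}^q;\mathit{half})^*$, so it is definable. Apart from the finitely many pairs with $m<m_0$, we have

$$\exp_q=\mathit{load};D?;\mathit{down}^*;\mathrm{Pow}?\qquad\text{and}\qquad\log_q=\mathrm{Pow}?;\mathit{up}^*;D?;\mathit{drop}.$$

Finally, multiplication by $q$ is $\exp_1;\log_q$, and exact division is $\exp_q;\log_1$. ∎

**Proposition 4.** *Every enumeration operator is computed by a system, which can be found effectively.*

*Proof.* We use nondeterministic register machines with increment, decrement and zero tests, and with an instruction *check* that continues only if the first register holds an element of $I$. Given $\Phi$, some such machine accepts $n$, placed in its first register, iff $n\in\Phi(I)$. It guesses $D$, verifies that $(n,D)\in W$, and checks the elements of $D$ in turn.

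Following Minsky [11], code the register contents as $x=2^{n_1}3^{n_2}5^{n_3}\cdots$. Increments and decrements are moves by Proposition 3. A zero test is a test for nondivisibility by a prime, so it is a move too.

Let $R$ be the union of the exact divisions by the odd primes in use, and let $H=(R^*;\log_1)^{-1}(Z_1)$. When $Z_1=I$, a code belongs to $H$ iff $n_1\in I$.

Take one unknown $Y_\sigma$ for each control state $\sigma$. Require $Y_\sigma\supseteq\mathbb N$ if $\sigma$ is accepting. For an instruction from $\sigma$ to $\sigma'$, require $Y_\sigma\supseteq Y_{\sigma'}\cap H$ if it is *check*, and $Y_\sigma\supseteq Q^{-1}(Y_{\sigma'})$ if it performs the move $Q$. In the least solution, a code lies in $Y_\sigma$ iff the machine can accept from that configuration. It remains to add $Z_2\supseteq\exp_1^{-1}(Y_{\sigma_0})$, where $\sigma_0$ is the initial state. ∎

### 3.3 Translation into rules

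Fix a system $\Sigma$ with unknowns $Z_1,\dots,Z_k$. Number its $\mathrm{since}$-inclusions $3,\dots,G$, taking $G=2$ if there are none. Put

$$w=3k+1,\qquad \ell=(G+1)w.$$

Every natural number has a unique representation

$$\langle n,g,j\rangle=\ell n+wg+j,\qquad 0\le g\le G,\quad 0\le j<w.$$

If a structure identifies $o$ with $\langle y,g,0\rangle$, then it identifies $o+\ell n+j$ with $\langle y+n,g,j\rangle$.

We define a negation-free program $\mathcal P_\Sigma$ in which $p_i(\ell n)$ represents $n\in Z_i$. It starts with

$$u(0).\qquad u(X+\ell)\leftarrow u(X).\qquad u'(o).\qquad u'(X+\ell)\leftarrow u'(X).\tag{1}$$

$$V(0).\qquad r(w,0).\qquad C(o).\tag{2}$$

For $1\le i\le k$, the following rules copy $Z_i$ from the numerals to the terms built on $o$:

$$V(X+w+i)\leftarrow p_i(X).\tag{3}$$

$$r(X+i,\,w)\leftarrow u'(X).\qquad B(X+i)\leftarrow u'(X).\tag{4}$$

$$C(X+k+i)\leftarrow u'(X),V(X+i).\qquad V(X+2k+i)\leftarrow u'(X),V(X+i).\tag{5}$$

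Inclusions of the first three forms become, respectively,

$$p_e(0).\qquad p_e(X+\ell)\leftarrow p_a(X).\qquad p_e(X)\leftarrow p_a(X),p_b(X).\tag{6}$$

Finally, let inclusion number $g$ be $Z_e\supseteq\mathrm{since}(Z_a,Z_b-Z_c,Z_d)$. With $\sigma=wg$ and $\lambda=wg+2k+d$, it becomes

$$r(X+\sigma,\,0)\leftarrow p_a(X).\qquad r(X+\sigma+\ell,\,X+\sigma)\leftarrow u(X).\qquad r(X+\lambda,\,X+\sigma)\leftarrow u(X).\tag{7}$$

$$B(X+\lambda)\leftarrow u(X).\qquad B(X+\sigma+k+c)\leftarrow p_b(X).\tag{8}$$

$$p_e(X)\leftarrow u(X),V(X+\lambda).\tag{9}$$

In words, (7) builds an $r$-path through the numerals $\langle y,g,0\rangle$, attaches a leaf to each of them, and feeds $V$ into the path at the elements of $Z_a$. The rules (8) keep $o$ off the leaves and off the positions in $Z_b-Z_c$. Rule (9) asks whether a leaf satisfies $V$ wherever $o$ may be.

Every rule is DL-safe and has at most one variable.

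**Proposition 5.** *Let $(Z_1,\dots,Z_k)$ be the least solution of $\Sigma$ with $Z_1\supseteq I$. Let $S_I$ be the least set of ground atoms that contains $p_1(\ell n)$ for all $n\in I$ and is closed under $\mathcal P_\Sigma$ and under entailment with $\mathcal O_*$. Then:*

1. *$\mathcal O_*\cup S_I$ is satisfiable;*
2. *the $u$-atoms of $S_I$ are exactly the $u(\ell n)$ with $n\in\mathbb N$;*
3. *the $p_i$-atoms of $S_I$ are exactly the $p_i(\ell n)$ with $n\in Z_i$.*

*Proof.* We prove that the listed atoms are derived, and then that no others are.

**The listed atoms are derived.** The $u$-atoms follow from (1). Put $Y_i=\{n\mid p_i(\ell n)\in S_I\}$. Since $Y_1\supseteq I$, it suffices to show that the $Y_i$ form a solution. The rules (6) take care of the first three forms of inclusion.

In any model of $\mathcal O_*\cup S_I$, an element satisfying $B$ differs from $o$, because $C(o)$ holds.

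Let $n\in Y_i$ and consider such a model. If it satisfies $o=w$, then $o+\ell n+i$ equals $\ell n+w+i$, which satisfies $V$ by (3). Otherwise, (2) gives $V(w)$, and (4) then gives $V(o+\ell n+i)$. So this atom is entailed and belongs to $S_I$. By (5),

$$n\in Y_i\quad\Longrightarrow\quad C(o+\ell n+k+i),\ V(o+\ell n+2k+i)\in S_I.\tag{10}$$

Now consider inclusion $g$, and let $x\in\mathrm{since}(Y_a,Y_b-Y_c,Y_d)$ with witness $z$. Write $t_y=\langle y,g,0\rangle$ and $t=\langle x,g,2k+d\rangle$. By (7), $S_I$ contains the $r$-path

$$t\to t_x\to t_{x-1}\to\dots\to t_z\to0.$$

Take any model of $\mathcal O_*\cup S_I$. By (8), it satisfies $t\ne o$. If none of $t_z,\dots,t_x$ equals $o$, then $V$ spreads from $0$ to $t$.

Suppose instead that $o=t_y$ for some $y\in[z,x]$. If some $n\in Y_c$ had $y+n\in Y_b$, then $\langle y+n,g,k+c\rangle$ would satisfy $B$ by (8) and $C$ by (10). Hence $y\notin Y_b-Y_c$, and therefore $x-y\in Y_d$. By (10), $V$ holds at $o+\ell(x-y)+2k+d$, which equals $t$.

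Thus $V(t)$ is entailed, and (9) gives $x\in Y_e$.

**No other such atoms are derived.** Let $S$ consist of:

- all atoms $u(\ell n)$ and $u'(o+\ell n)$, and the atoms $p_i(\ell n)$ with $n\in Z_i$;
- the atoms that the rules (2), (3), (4), (7) and (8) produce from these;
- the atoms $C(o+\ell n+k+i)$ and $V(o+\ell n+2k+i)$ with $n\in Z_i$.

For $y\in\mathbb N$, $1\le g\le G$ and $U\subseteq\mathbb N$, define a structure $J(y,g,U)$ with domain $\mathbb N$. The symbols $0$ and $s$ have their standard meaning, $o$ denotes $\langle y,g,0\rangle$, and $V$ denotes $\mathbb N\setminus U$. Every other predicate holds exactly of the values of the tuples listed for it in $S$.

The $r$-edges of this structure are $w\to0$, the edges $\langle y+n,g,i\rangle\to w$ for $1\le i\le k$, and the edges between numerals given by (7).

Its $C$-elements are $\langle y,g,0\rangle$ and the $\langle y+n,g,k+i\rangle$ with $n\in Z_i$. The $B$-elements given by (4) have last coordinate in $[1,k]$, and the leaves have last coordinate in $[2k+1,3k]$. So $B$ can meet $C$ only through the second rule of (8) for inclusion $g$.

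It follows that $J(y,g,U)$ is a model of $\mathcal O_*\cup S$ under three conditions:

- **(M1)** $g\le2$, or $y\notin Z_b-Z_c$ for the indices $b,c$ of inclusion $g$.
- **(M2)** $U$ avoids the values of the $V$-facts of $S$. These are $0$, and the numbers $\langle n,1,i\rangle$ and $\langle y+n,g,2k+i\rangle$ with $n\in Z_i$.
- **(M3)** Every $r$-edge that starts in $U\setminus\{\langle y,g,0\rangle\}$ ends in $U$.

Let $S'$ be the set of ground atoms entailed by $\mathcal O_*\cup S$. We establish three claims.

*Claim 1. Every atom of $S'$ with predicate $u$, $u'$ or $p_i$ is in $S$.*

Both $J(0,1,\emptyset)$ and $J(0,2,\emptyset)$ are models. An atom $u(n)$, $p_i(n)$ or $u'(o+n)$ holds in them only if it is in $S$. An atom $u(o+n)$, $p_i(o+n)$ or $u'(n)$ cannot hold in both, since $w\not\equiv2w\pmod\ell$.

*Claim 2. If $n\notin Z_i$, then $V(o+\ell n+i)\notin S'$.*

Take $J(0,1,U)$ with $U=\{w,\langle n,1,i\rangle\}$. Condition (M2) holds because $n\notin Z_i$. Condition (M3) holds because $o$ denotes $w$ and the only edge from $\langle n,1,i\rangle$ leads to $w$. The atom is false in this model.

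*Claim 3. For inclusion $g$, if $x\notin\mathrm{since}(Z_a,Z_b-Z_c,Z_d)$, then $V(t)\notin S'$, where $t=\langle x,g,2k+d\rangle$.*

Again write $t_y=\langle y,g,0\rangle$. Suppose first that $Z_a$ has no element $\le x$. Take $J(0,1,U)$ with $U=\{t_0,\dots,t_x,t\}$. The values of the $V$-facts have middle coordinate $0$ or $1$, whereas $g\ge3$, so (M2) holds. No edge leaves $U$, so (M3) holds.

Otherwise, let $z$ be the greatest element of $Z_a$ with $z\le x$. There is $y\in[z,x]$ with $y\notin Z_b-Z_c$ and $x-y\notin Z_d$. Take $J(y,g,U)$ with $U=\{t_y,\dots,t_x,t\}$. Condition (M1) holds by the choice of $y$. A $V$-fact could have its value in $U$ only if $\langle y+n,g,2k+i\rangle=t$ with $n\in Z_i$. This would mean $x-y\in Z_d$, so (M2) holds. No element of $(y,x]$ is in $Z_a$, so the only edges from $U\setminus\{t_y\}$ are those of the path $t\to t_x\to\dots\to t_y$. Thus (M3) holds.

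In both cases, $V(t)$ is false in the model, which proves the claim.

The three claims, and the fact that the $Z_i$ form a solution, show that every ground rule with its body in $S'$ has its head in $S$. Since $S'$ contains the input atoms and is closed under entailment, $S_I\subseteq S'$. Claim 1 and its models now give the proposition. ∎

## 4 Properties

In this section, we derive the lower bounds and then show what they depend on.

### 4.1 Lower bounds

**Theorem 1.** *Let $\mathcal K$ be a conflict-free HKB, with any ontology and any function symbols. Let $a_0,a_1,\dots$ be a computable enumeration of its known atoms, possibly with repetitions. One can compute a number $\ell$ and a one-counter HKB $\mathcal K_*=\langle\mathcal O_*,\mathcal P_*\rangle$ such that:*

1. *$\mathcal K_*$ is conflict-free and MKNF-coherent, and $\mathcal P_*$ has exactly one negative literal;*
2. *for all $n$ and all ordinals $\alpha$, the atom $a_n$ is true (false) at stage $\alpha$ for $\mathcal K$ iff $p_2(\ell n)$ is true (false) at stage $\alpha$ for $\mathcal K_*$.*

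*Proof.* Define

$$\Phi(I)=\{n\mid a_n\in\Gamma(\mathsf{KA}\setminus\{a_m\mid m\in I\})\}.$$

By compactness and completeness, $n\in\Phi(I)$ is witnessed by a finite derivation from $\mathcal O$ and from ground rules whose negated atoms have indices in $I$. So $\Phi$ is an enumeration operator. Let $\Sigma$ compute it, by Proposition 4, and put

$$\mathcal P_*=\mathcal P_\Sigma\cup\{\,p_1(X)\leftarrow u(X),\ \mathbf{not}\ p_2(X)\,\}.$$

Let $\Gamma_*$ be the operator $\Gamma$ of $\mathcal K_*$. For a set $S$ of known atoms of $\mathcal K_*$, put $S^\flat=\{n\mid p_2(\ell n)\in S\}$ and $I=\mathbb N\setminus S^\flat$.

We claim that $\Gamma_*(S)$ is the set of known atoms in $S_I$. That set has the closure properties defining $\Gamma_*(S)$, by Proposition 5(2). Conversely, the set of all ground atoms entailed by $\mathcal O_*\cup\Gamma_*(S)$ has the closure properties defining $S_I$, and its known atoms are those of $\Gamma_*(S)$.

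By Proposition 5, $\mathcal K_*$ is therefore conflict-free, and

$$\Gamma_*(S)^\flat=\Phi(\mathbb N\setminus S^\flat).$$

For a set $S$ of known atoms of $\mathcal K$, put $S^\sharp=\{n\mid a_n\in S\}$. By the definition of $\Phi$,

$$\Gamma(S)^\sharp=\Phi(\mathbb N\setminus S^\sharp).$$

Apply $\sharp$ to the stages $(T_\alpha,N_\alpha)$ of $\mathcal K$, and $\flat$ to those of $\mathcal K_*$. Both sequences start at $(\emptyset,\mathbb N)$. By Proposition 1, they obey the same recurrence at successors. Both maps commute with unions and intersections, so the sequences also agree at limits.

Coherence follows from Proposition 7 in Appendix A. ∎

**Theorem 2.** *Among the MKNF-coherent one-counter HKBs with ontology $\mathcal O_*$, there are:*

1. *one without negation whose true atoms form a $\Sigma^0_1$-complete set;*
2. *one with a single negative literal whose true atoms form a $\Pi^1_1$-complete set and whose closure ordinal is $\omega_1^{CK}$.*

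*These values match the upper bounds for arbitrary negation-free HKBs and arbitrary HKBs, respectively.*

*Proof.* The upper bounds are in Section 2.3.

For (1), let $\Sigma$ compute the constant operator whose value is the halting set. By Proposition 5, $\langle\mathcal O_*,\mathcal P_\Sigma\rangle$ is conflict-free, and $p_2(\ell n)$ is true iff $n$ is in the halting set. The HKB is coherent by Proposition 7.

For (2), apply Theorem 1 to the program of (F1). The true atoms of the result form a $\Pi^1_1$-hard set. Such a set is not hyperarithmetical, so by (F2) the iteration cannot close before $\omega_1^{CK}$. ∎

**Remark 1 (Standard numbers).** The first half of the proof of Proposition 5 applies to every model. The second half uses only the standard natural numbers, with $o$ denoting a positive number. The simulation therefore survives if we require $0\neq o$, add the Peano axioms for the successor, or admit only structures in which the domain is $\mathbb N$ and $0,s$ are standard. In particular, unique names for constants do not restore decidability.

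**Remark 2 (Number restrictions).** The nominal can be replaced by the unqualified number restriction $(\le1\,f)$, for a new role $f$. Add one-counter rules that derive $f(t,t)$ and $f(t,o)$ for every ground term $t$. In every model, a term satisfying $(\le1\,f)$ then equals $o$. In $J(y,g,U)$, this concept denotes exactly $\{o\}$. So the proof of Proposition 5 goes through unchanged.

### 4.2 Periodic cases

We call the iterated fixpoint of a one-counter HKB *ultimately periodic* if, for each atom $a(X)$ of the program and each constant $c$, the sets of $n$ for which $a(c+n)$ is true, respectively false, are ultimately periodic. The HKBs of Theorem 2 do not have this property.

We use the standard translation into MSO. A term $c+n$ is coded by the position $n$ with the tag $c$. A known atom $a(c+n)$ is coded by the position $n$ with the tag $(a(X),c)$. There are finitely many tags. Since arguments differ from the position by fixed offsets or are fixed terms, MSO can express that a term is a given argument of an atom, and that two codes denote the same atom.

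A *congruence* is an equivalence $\theta$ on ground terms that is preserved by $s$. Every congruence is finitely generated. Indeed, the differences $t-t'$ with $t\mathrel\theta t'$ span a submodule of the free $\mathbb Q[s]$-module on the constants, and this submodule contains no other difference of two terms. The module is Noetherian, so ascending chains of congruences stabilize. Hence $\theta$ is the equivalence generated by finitely many families $\{(t+n,t'+n)\mid n\in\mathbb N\}$, and is MSO-definable.

Write $\models_\theta$ for entailment in which ground terms are read as individual names, constrained only by the equations in $\theta$. If a structure for these names identifies *exactly* the pairs in $\theta$, then $s$ can be interpreted in it so that every term keeps its value.

**Proposition 6.** *For a one-counter HKB with an $\mathcal{ALCO}$ ontology, the relations $\mathcal O\cup S\models_\theta a$ and $\mathcal O\cup S\models_\theta\neg a$, where $S\subseteq\mathsf{KA}$ and $a\in\mathsf{KA}$, are MSO-definable. The formulas can be computed from the HKB and generators of $\theta$.*

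*Proof.* Rewrite assertions as inclusions using nominals, and eliminate $\forall$ using $\neg$ and $\exists$. Let $\mathcal C$ contain the subconcepts of $\mathcal O$, and $\exists r.\{c\}$ for each role and nominal of $\mathcal O$. The *type* of an element is the set of concepts in $\mathcal C$ that it satisfies. A set of types is *realizable* if it is the set of all types in some model of $\mathcal O$. The finitely many realizable sets can be found by satisfiability tests.

A *labelling* for $S$ is a map $\tau$ from ground terms into a realizable set such that:

- $\tau$ is constant on $\theta$-classes, and $\{c\}\in\tau(c)$ for each nominal;
- $A\in\tau(t)$ whenever $A\in\mathcal C$ and $A(t)\in S$;
- $\exists r.D\in\tau(t)$ whenever $\exists r.D\in\mathcal C$, $r(t,t')\in S$ and $D\in\tau(t')$.

Put $t\sim t'$ if $t\mathrel\theta t'$ or their types share a nominal. This is an equivalence, since a realizable set has just one type containing a given nominal. An atom *holds under* $\tau$ in the following cases:

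- it is argumentwise $\sim$-equivalent to an atom of $S$;
- it is $A(t)$, with $A\in\tau(t)$;
- it is $r(t,t')$, with $\{c\}\in\tau(t')$ and $\exists r.\{c\}\in\tau(t)$ for some $c$.

A model of $\mathcal O\cup S$ and the equations in $\theta$ gives a labelling, and it satisfies every atom that holds under this labelling.

Conversely, given $\tau$, start from a model of $\mathcal O$ with the corresponding realizable set. A term whose type contains a nominal denotes the element for that nominal. For each remaining $\sim$-class, add a new element, with the concept names and outgoing edges of an old element of the required type. Add the role edges listed in $S$, and let the predicates outside $\mathcal O$ hold only as listed in $S$.

By induction on concepts, every element has its intended type. Old and copied edges provide the existential witnesses, and the third condition on $\tau$ ensures that the added edges change no type. We obtain a model whose true ground atoms are exactly those that hold under $\tau$.

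So $\mathcal O\cup S\models_\theta a$ iff $a$ holds under every labelling for $S$. Likewise, $\mathcal O\cup S\models_\theta\neg a$ iff $S\cup\{a\}$ has no labelling. Both statements are expressible in MSO. ∎

The ordinal $\omega^2$ in the next theorem also bounds closure ordinals in fragments of the modal $\mu$-calculus [2, 13]. Here a direct argument with automata suffices.

**Theorem 3.** *Let $\mathcal K=\langle\mathcal O,\mathcal P\rangle$ be a one-counter HKB.*

1. *If $\mathcal O$ is in $\mathcal{ALC}$, the iterated fixpoint is ultimately periodic and computable from $\mathcal K$, and the closure ordinal is less than $\omega^2$. The supremum of these ordinals is $\omega^2$, already for empty ontologies.*
2. *The same holds for $\mathcal{ALCO}$ if $\models$ is replaced by $\models_{\mathrm{id}}$, which reads ground terms as unrelated names.*
3. *If $\mathcal O$ is in $\mathcal{ELO}_\bot$ and $\mathcal K$ is conflict-free, the iterated fixpoint is ultimately periodic.*

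*Proof.* **Parts 1 and 2.** In part 1, let $\theta$ be generated by the equality assertions of $\mathcal O$. Given a model $J$ in the sense of $\models_\theta$, multiply its domain by the set of $\theta$-classes. Interpret predicates through the first coordinate, and let $t$ denote $(t^J,[t]_\theta)$. This preserves equality-free sentences and the assertions $c=d$ and $c\ne d$, and it identifies exactly the pairs in $\theta$. Thus $\models$ and $\models_\theta$ agree on ground literals.

In both parts, Proposition 6 now makes the inner operators MSO-definable. Least and greatest fixpoints of monotone MSO-definable operators are MSO-definable. So $\mathit{IFP}$ and its least fixpoint are MSO-definable, and (F3) gives effective periodicity.

For the closure ordinal, regard $\mathit{IFP}$ as a monotone operator $H$ on sets of codes, with a further tag for true or false. The operator decodes its argument, applies $\mathit{IFP}$, and returns all codes of the result. Let $Y_\alpha$ be its stages. Take a Büchi automaton, with $q$ states, that accepts the word describing $(Y,x)$ iff $x\in H(Y)$.

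Suppose that for each $j=1,\dots,q+1$ there is $x_j\in H(Y_{\omega j})\setminus Y_{\omega j}$. Choose accepting runs on the words for $(Y_{\omega j},x_j)$, and a position $n$ beyond all the $x_j$. Two runs, with indices $i<j$, are in the same state at $n$. Splicing them shows that $x_j\in H(Y)$, where $Y$ agrees with $Y_{\omega j}$ before $n$ and with $Y_{\omega i}$ from $n$ on.

The first part of $Y$ is finite, so $Y\subseteq Y_\beta$ for some $\beta<\omega j$. Then $x_j\in Y_{\beta+1}\subseteq Y_{\omega j}$, a contradiction. The closure ordinal is therefore at most $\omega\cdot(q+1)$.

For the supremum, take $\mathit{nat}(0)$ and $\mathit{nat}(X+1)\leftarrow\mathit{nat}(X)$. For $1\le j\le m$, add

$$a_j(0)\leftarrow\mathbf{not}\ c_{j-1}.\qquad a_j(X+1)\leftarrow\mathit{nat}(X),\mathbf{not}\ b_j(X).$$

$$b_j(X)\leftarrow\mathit{nat}(X),\mathbf{not}\ a_j(X).\qquad c_j\leftarrow\mathit{nat}(X),\mathbf{not}\ a_j(X).$$

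By Proposition 1, $c_0$ becomes false at stage $1$. Inductively, $a_j(n)$ becomes true at stage $\omega\cdot(j-1)+2n+2$, and $c_j$ becomes false at stage $\omega\cdot j+1$. So the closure ordinal exceeds $\omega\cdot m$.

**Part 3.** For $S\subseteq\Gamma(\emptyset)$, let $\theta(S)$ be the congruence of all equations entailed by $\mathcal O\cup S$. Then

$$\mathcal O\cup S\models a\quad\text{iff}\quad\mathcal O\cup S\models_{\theta(S)}a.\tag{11}$$

The direction from right to left is immediate. For the converse, take a countermodel to the right side. Form its direct product with first-order models of $\mathcal O\cup S$ that separate the pairs outside $\theta(S)$. Products preserve $\mathcal{ELO}_\bot$ axioms. The product falsifies $a$ and identifies exactly the pairs in $\theta(S)$, so it yields a countermodel to the left side.

Define $\Gamma_\theta$ like $\Gamma$, but with $\models_\theta$. It is antimonotone and MSO-definable, and it has two further properties.

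- **(a)** If $\theta\subseteq\theta(\Gamma(S))$, then $\Gamma_\theta(S)\subseteq\Gamma(S)$. This holds because $\Gamma(S)$ is closed under $\models_\theta$.
- **(b)** If $\theta\supseteq\theta(\Gamma(S))$, then $\Gamma_\theta(S)\supseteq\Gamma(S)$. Indeed, $Z=\Gamma_\theta(S)\cap\Gamma(S)$ is closed under the relevant rules. Since $\theta(Z)\subseteq\theta$, it is also closed under $\mathrm{Cn}$, by (11).

Let $T$ be the set of true atoms and $N$ the set of non-false atoms. By Proposition 1, $T=\mathrm{lfp}(\Gamma^2)$, $N=\Gamma(T)$ and $T=\Gamma(N)$. Put $H=\Gamma_{\theta(T)}\circ\Gamma_{\theta(N)}$ and $T'=\mathrm{lfp}(H)$.

By (a) and (b), $\Gamma_{\theta(N)}(T)=N$ and $H(T)=T$, so $T'\subseteq T$. Hence $\Gamma(T')\supseteq N$ and $\Gamma^2(T')\subseteq T$. Applying (b) and then (a),

$$\Gamma^2(T')\subseteq\Gamma_{\theta(T)}(\Gamma(T'))\subseteq\Gamma_{\theta(T)}(\Gamma_{\theta(N)}(T'))=T'.$$

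Therefore $T=T'$. Both $T$ and $N=\Gamma_{\theta(N)}(T)$ are MSO-definable, and (F3) applies. ∎

## 5 Conclusions and future work

We determined how hard the iterated fixpoint semantics of [1] can be for rules with a single counter. Over $\mathcal{ALC}$, it is computable, and its closure ordinals have supremum $\omega^2$. Over one fixed ontology with two axioms and one nominal, it is $\Pi^1_1$-complete and can take $\omega_1^{CK}$ steps. No sound query answering procedure for that fragment can therefore confirm all true atoms, even if it is allowed to diverge on the others.

Two questions remain open. The proof of Theorem 3(3) uses the congruences of the final fixpoint, so it does not say whether that fixpoint can be computed from the HKB. Also, our construction uses a role, and we do not know whether the lower bound holds when all predicates are unary.

## References

1. M. Alberti, R. Zese, F. Riguzzi, E. Lamma. An iterative fixpoint semantics for MKNF hybrid knowledge bases with function symbols. *ICLP 2022*, EPTCS 364, 65–78.
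2. B. Afshari, G. Barlucchi, G. E. Leigh. The limit of recursion in state-based systems. arXiv:2511.02594.
3. F. Baader, D. Calvanese, D. McGuinness, D. Nardi, P. Patel-Schneider (eds.). *The Description Logic Handbook*. Cambridge University Press, 2003.
4. C. Bourgaux, A. Gnatenko, M. Thomazo. Analysing temporal reasoning in description logics using formal grammars. arXiv:2508.00575.
5. J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, Stanford University Press, 1962.
6. J. Chomicki, T. Imieliński. Temporal deductive databases and infinite objects. *PODS 1988*.
7. A. Jeż. Conjunctive grammars generate non-regular unary languages. *Int. J. Found. Comput. Sci.* 19(3), 597–615, 2008.
8. A. Jeż, A. Okhotin. Least and greatest solutions of equations over sets of integers. *MFCS 2010*, LNCS 6281, 441–452.
9. M. Knorr, J. J. Alferes, P. Hitzler. Local closed world reasoning with description logics under the well-founded semantics. *Artif. Intell.* 175, 2011.
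10. F. Liu, J.-H. You. Three-valued semantics for hybrid MKNF knowledge bases revisited. *Artif. Intell.* 252, 2017.
11. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
12. B. Motik, R. Rosati. Reconciling description logics and rules. *J. ACM* 57(5), 2010.
13. D. Niwiński, P. Parys, M. Skrzypczak. A dichotomy theorem for ordinal ranks in MSO. arXiv:2501.05385.
14. J. S. Schlipf. The expressive powers of the logic programming semantics. *J. Comput. Syst. Sci.* 51(1), 1995.
15. C. Spector. Inductively defined sets of natural numbers. In *Infinitistic Methods*, Pergamon, 1961.
16. A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci.* 47(1), 1993.

## A MKNF-coherence of the constructed HKBs

We use the standard name assumption of [12]. The universe $\Delta$ consists of the ground terms over the signature extended by countably infinitely many *parameters*. Each term denotes itself, and equality is interpreted as a congruence. Every countable first-order structure is a quotient of such an interpretation, obtained by mapping the parameters onto its elements. So entailment between parameter-free formulas is unchanged.

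For a set $M$ of interpretations, let $\mathrm{Kn}(M)$ be the set of atoms over $\Delta$ that hold in all its members. Take pairs with $\emptyset\ne M_2\subseteq M_1$ and $\emptyset\ne M_2'\subseteq M_1'$. Evaluate $\mathbf K$ in $(M'_1,M'_2)$ and $\mathbf{not}$ in $(M_1,M_2)$. By the three-valued truth definition [9], the MKNF translation of an HKB is then true exactly when:

1. every member of $M'_1$ satisfies the ontology;
2. $\mathrm{Kn}(M'_1)$ is closed under the rule instances over $\Delta$ with no negated atom in $\mathrm{Kn}(M_2)$;
3. $\mathrm{Kn}(M'_2)$ is closed under the rule instances over $\Delta$ with no negated atom in $\mathrm{Kn}(M_1)$.

The pair $(M_1,M_2)$ is a three-valued MKNF model if these conditions hold for $(M'_1,M'_2)=(M_1,M_2)$ and fail for every strictly larger pair, ordered by componentwise inclusion.

Let $T$ and $N$ be the true and the non-false atoms of the iterated fixpoint. The HKB is *MKNF-coherent* if the sets $M_1$ of models of $\mathcal O\cup T$ and $M_2$ of models of $\mathcal O\cup N$ form a three-valued MKNF model.

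**Proposition 7.** *Every conflict-free one-counter HKB with ontology $\mathcal O_*$ is MKNF-coherent.*

*Proof.* By Proposition 1, $T=\Gamma(N)\subseteq N=\Gamma(T)\subseteq\Gamma(\emptyset)$. So $\emptyset\ne M_2\subseteq M_1$, and the known atoms in $\mathrm{Kn}(M_1)$ and $\mathrm{Kn}(M_2)$ are $T$ and $N$, respectively.

No rule atom containing a parameter belongs to $\mathrm{Kn}(M_2)$, and hence none belongs to $\mathrm{Kn}(M_1)$. To see this, extend a countable model of $\mathcal O_*\cup N$ by a disjoint copy of $(\mathbb N,s)$ whose elements occur in no predicate. The result is still a model. Map the parameters of the atom into the new copy, and the remaining parameters onto the whole domain. The atom is then false.

By DL-safety, a rule instance involving a parameter has such an atom in its positive body, so it cannot fire. For the remaining instances, conditions 2 and 3 at $(M_1,M_2)$ follow from $T=\Gamma(N)$ and $N=\Gamma(T)$. Condition 1 is immediate.

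Now let $(M'_1,M'_2)$ be any pair that satisfies the three conditions. By conditions 1 and 2, the known atoms in $\mathrm{Kn}(M'_1)$ include $\Gamma(N)=T$, so $M'_1\subseteq M_1$. By conditions 1 and 3, those in $\mathrm{Kn}(M'_2)$ include $\Gamma(T)=N$, so $M'_2\subseteq M_2$. Thus no strictly larger pair satisfies the conditions. ∎
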